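# Robust Knowledge Base Embeddings: Convexity and First-Order Rewritability

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex geometric models can embed $\mathcal{ELH}$ knowledge bases faithfully, but the standard constructions put the facts on the boundaries of their regions. This paper asks when the facts can lie in the interior, so that the model survives small perturbations. We call such models *robust*. A satisfiable $\mathcal{EL}_\bot$ knowledge base with two axioms and four facts has no robust model in any dimension. Our main result concerns a class of normalized $\mathcal{ELHI}$ TBoxes, called *forward*, which includes all of $\mathcal{ELH}$. Such a TBox has a robust, strongly ABox-faithful model for every ABox if and only if all its atomic queries are first-order rewritable. The same condition characterizes robust completeness under all extensions by concept disjointness axioms. When it holds, the best margin relative to the diameter is $2^{-2^{\Theta(n)}}$ in the worst case, for $n$ concept names. Rewritability is no longer sufficient if forwardness is dropped, or if it is required only after the disjointness axioms are added.

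## 1 Introduction

Region-based knowledge base (KB) embeddings represent individuals by vectors, and concepts and roles by regions, which are usually convex. Bourgaux et al. (2024) compare such methods through properties that include *completeness* (every satisfiable KB has a geometric model) and *strong faithfulness* (the model satisfies only consequences of the KB). Unrestricted convex models have both properties for $\mathcal{ELH}$, while none of the implemented methods in their comparison is complete. Can the positive results be strengthened to models that tolerate noise? If so, for which TBoxes, and how much noise?

The standard constructions (Gutiérrez-Basulto and Schockaert 2018; Lacerda, Ozaki, and Guimarães 2024) place individuals at vertices of the regions. An arbitrarily small perturbation can therefore falsify a fact. The usual remedy is a margin. Bourgaux et al. observe that ELEm (Kulmanov et al. 2019) needs a strict margin for its loss to be sound, and that this margin excludes equivalent concepts. That obstacle comes from imposing a margin on inclusions. We impose it only on facts, let it be arbitrarily small, and allow any dimension and any convex regions.

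We show that the remaining obstacle is recursion. For *forward* TBoxes, which include all $\mathcal{ELH}$ TBoxes, robust faithfulness and robust completeness (under arbitrary added concept disjointness axioms) are both equivalent to first-order rewritability of the atomic queries (Theorem 1). On the positive side, open polyhedra suffice, and for $\mathcal{ELH}$ they can be computed in polynomial time (Theorem 2). Even then, the margin may have to be doubly exponentially small, and this order is tight (Theorem 3). Two further examples show the limits of the characterization (Theorem 4).

Section 2 gives basic definitions and Section 3 introduces robust models. Section 4 states the main results, Section 5 examines their scope, and Section 6 concludes. Proofs not given in the main text are in the appendix.

## 2 Basic Definitions

### 2.1 Description Logic Knowledge Bases

**Syntax.** A KB is built on finite sets $\mathsf{N_C}$, $\mathsf{N_R}$, $\mathsf{N_I}$ of concept, role and individual names, which may vary with the KB. We write $n=|\mathsf{N_C}|$, $m=|\mathsf{N_I}|\ge1$ and $\mathsf{N}_{\mathsf C}^\top=\mathsf{N_C}\cup\{\top\}$. A *role* is a role name $r$ or its inverse $r^-$. An *ABox* $\mathcal A$ is a finite set of assertions $A(a)$ and $r(a,b)$. We read $r^-(a,b)$ as $r(b,a)$.

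Throughout, $\mathcal T$ is an $\mathcal{ELHI}$ TBox in normal form, that is, a finite set of axioms
$$A_1\sqcap A_2\sqsubseteq B,\qquad \exists\rho.A\sqsubseteq B,\qquad A\sqsubseteq\exists\rho.B,\qquad \rho\sqsubseteq\sigma,$$
where $A,A_i,B\in\mathsf{N}_{\mathsf C}^\top$ and $\rho,\sigma$ are roles. We abbreviate $A\sqcap A$ by $A$. The TBox is in $\mathcal{ELH}$ if it has no inverses, and in $\mathcal{EL}$ if it also has no role inclusions. We write $\sqsubseteq^*$ for the least preorder on roles that contains $(\rho,\sigma)$ and $(\rho^-,\sigma^-)$ for every $\rho\sqsubseteq\sigma\in\mathcal T$.

We keep the bottom concept in a separate set $\mathcal D$ of *disjointness axioms* $A_1\sqcap A_2\sqsubseteq\bot$. A KB is thus $\mathcal K=\mathcal T\cup\mathcal D\cup\mathcal A$. Every normalized $\mathcal{ELHI}_\bot$ KB takes this form after replacing $\bot$ by a new name $F$ and adding $F\sqsubseteq\bot$.

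**Semantics.** Interpretations and entailment are standard, without the unique name assumption. The models of $\mathcal T\cup\mathcal D$ are closed under disjoint unions and direct products. For an element $e$ of an interpretation $\mathcal I$, let $\mathrm{tp}_{\mathcal I}(e)=\{A\in\mathsf{N}_{\mathsf C}^\top\mid e\in A^{\mathcal I}\}$.

**Rewritability.** A *justification* of $B(a)$ for a TBox is an inclusion-minimal ABox that entails $B(a)$ together with the TBox. We call $B$ *bounded* for the TBox if its justifications have bounded size. We allow $B=\bot$, whose justifications are the minimal inconsistent ABoxes.

Boundedness says that the query $B(x)$ can be rewritten, over all ABoxes, into a finite union of conjunctive queries. By the homomorphism preservation theorem of Rossman (2008), this is equivalent to *first-order (FO) rewritability*; see Bienvenu, Lutz, and Wolter (2013). Our proofs use only boundedness.

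### 2.2 Convex Geometric Models

A *convex model* $E$ of $\mathcal K$ is a model with domain $\mathbb R^d$ in which every concept region $E(A)\subseteq\mathbb R^d$ and every role region $E(r)\subseteq\mathbb R^{2d}$ is convex. We write $\oplus$ for concatenation, so $E\models r(a,b)$ means $E(a)\oplus E(b)\in E(r)$. This is the semantics $\models_{conv}$ of Bourgaux et al. (2024). In particular, $E(\top)=\mathbb R^d$.

The model is *strongly ABox-faithful* if every assertion it satisfies is entailed by $\mathcal K$. *Strong TBox-faithfulness* for a language is the same condition on the TBox axioms of that language. The model is *open polyhedral* if each region is defined by finitely many strict linear inequalities.

## 3 Robust Embeddings and Their Semantics

**Definition 1 (Robust model).** Fix any norm on $\mathbb R^d$. A convex model $E$ of $\mathcal K$ has *margin* $\varepsilon>0$ if, for all vectors $e,e'$ of norm at most $\varepsilon$,

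- $E(a)+e\in E(A)$ for every $A(a)\in\mathcal A$;
- $(E(a)+e)\oplus(E(b)+e')\in E(r)$ for every $r(a,b)\in\mathcal A$.

It is *robust* if it has some margin. Its *diameter* is $\max_{a,b}\|E(a)-E(b)\|$.

Robustness does not depend on the norm, and every open polyhedral model is robust. A KB with a convex model need not have a robust one.

**Example 1.** Consider the axioms $\exists r.A\sqsubseteq A$ and $A\sqcap B\sqsubseteq\bot$, with the ABox $\{A(a),B(b),r(a,a),r(b,b)\}$. There is a convex model on the line: take $E(a)=0$, $E(b)=1$, $E(A)=\{0\}$, $E(B)=\{1\}$, and let $E(r)$ be the diagonal.

Suppose that a model $E$, of any dimension, has margin $\varepsilon$. Choose $k$ so that $e=(E(b)-E(a))/k$ has norm at most $\varepsilon$, and put $x_i=E(a)+ie$. For $0\le i<k$, the point $x_{i+1}\oplus x_i$ is a convex combination of $(E(a)+e)\oplus E(a)$ and $(E(b)+e)\oplus E(b)$. It therefore lies in $E(r)$. By induction, every $x_i$ lies in $E(A)$. But $x_k=E(b)\in E(B)$, a contradiction.

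**Remark 1.** The loops are not essential. Given any satisfiable KB without a robust model, replace each individual $a$ by two copies $a^0,a^1$. Copy the concept assertions, and replace $r(a,b)$ by $r(a^0,b^1)$ and $r(a^1,b^0)$. The new KB is satisfiable and loop-free. It has no robust model, since the midpoints of the copies would give one for the original KB.

Now fix the regions of any convex model of the new KB. The placements of individuals that satisfy its ABox form a convex subset of a Euclidean space with empty interior, hence a null set. So adding Gaussian noise of any positive variance to the individuals falsifies a fact with probability one.

The closest earlier work we know concerns convex neural codes, which have no roles. Cruz et al. (2019) show that intersection-complete codes can be realized by open convex sets, and Jeffs (2019) shows that openness can cost exponentially many dimensions. Example 1 shows that, with roles, no dimension may suffice. Among recent KB embeddings, BoxLitE (Lourenço et al. 2026) has faithful box models for DL-Lite$^{\mathcal H}$, where FO-rewritability always holds. Mashkova and Hoehndorf (2026) study the faithfulness of rankings, which is a different question from the existence of models.

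## 4 Robustness Properties

### 4.1 Completeness and Faithfulness

We adapt two properties of Bourgaux et al. (2024) to a given TBox.

**Property 1 (Robust faithfulness).** Convex models are *robustly faithful for* $\mathcal T$ if, for every ABox $\mathcal A$, the KB $\mathcal T\cup\mathcal A$ has a robust, strongly ABox-faithful model.

**Property 2 (Robust completeness).** Convex models are *robustly complete for* $\mathcal T$ if every satisfiable KB $\mathcal T\cup\mathcal D\cup\mathcal A$ has a robust model. Here $\mathcal D$ and $\mathcal A$ may use concept names that do not occur in $\mathcal T$.

Our positive results require that an element pass no concept memberships to the successors that the TBox creates for it.

**Definition 2 (Forward TBox).** $\mathcal T$ is *forward* if $A'=\top$ whenever $A\sqsubseteq\exists\rho.B\in\mathcal T$, $\rho\sqsubseteq^*\sigma$ and $\exists\sigma^-.A'\sqsubseteq B'\in\mathcal T$.

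The following TBoxes are forward:

- $\mathcal{ELH}$ TBoxes, also with range restrictions $\exists r^-.\top\sqsubseteq B$;
- $\mathcal{ELHI}$ TBoxes without existential restrictions on the right;
- TBoxes whose existential restrictions on the left are unqualified, as in DL-Lite.

### 4.2 Relationships Between Properties

**Theorem 1.** *For a forward TBox $\mathcal T$, the following are equivalent.*

*(a) Every concept name is bounded for $\mathcal T$, that is, every atomic query is FO-rewritable.*

*(b) Convex models are robustly faithful for $\mathcal T$.*

*(c) Convex models are robustly complete for $\mathcal T$.*

*(d) Every satisfiable KB $\mathcal T\cup\mathcal D\cup\mathcal A$ has an open polyhedral, strongly ABox-faithful model.*

*Each of (b) and (c) implies (a) even if $\mathcal T$ is not forward.*

If (a) fails, the proof gives a single satisfiable KB, with one disjointness axiom, that has no robust model in any dimension. The obstruction thus applies to every method whose embeddings are convex models, whatever its shapes, loss or training algorithm. Since (a) is decidable (Bienvenu, Lutz, and Wolter 2013), so are (b)–(d) for forward TBoxes.

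The implication from (a) to (d) follows from a more precise statement.

**Theorem 2.** *Let $\mathcal K=\mathcal T\cup\mathcal D\cup\mathcal A$ be satisfiable, with $\mathcal T$ forward. Assume that either*

*(i) $A$ is bounded for $\mathcal T$ whenever $\exists\sigma.A\sqsubseteq B\in\mathcal T$ and $A\ne\top$, or*

*(ii) $\mathcal T$ is in $\mathcal{ELH}$ and the role assertions of $\mathcal A$ form no directed cycle.*

*Then $\mathcal K$ has an open polyhedral, strongly ABox-faithful model of dimension at most $\min\{2^n,\ m(n+1)+|\mathcal T|\}+3$.*

*If moreover $\mathcal T$ is in $\mathcal{ELH}$, one can compute in polynomial time an open polyhedral model that is both strongly ABox-faithful and strongly TBox-faithful for normalized $\mathcal{ELH}_\bot$.*

### 4.3 Margin and Dimension

For the TBoxes that satisfy Theorem 1, the relative margin can be chosen independently of the ABox. It may nevertheless be very small.

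**Theorem 3.**

1. *Let $\mathcal T$ be forward, with every concept name bounded. Every satisfiable KB $\mathcal T\cup\mathcal D\cup\mathcal A$ with $n$ concept names has a robust model whose margin, in the maximum norm, is at least $2^{-2^{O(n)}}$ times its diameter.*
2. *For every $k\ge5$ there is such a KB, with $\mathcal T$ in $\mathcal{EL}$ and $n=3k+6$, for which the margin of every robust model is at most $2^{\,n-2^k}$ times its diameter. This holds in every dimension and for every norm.*

**Remark 2.** The dimension in Theorem 2 must in general be exponential in $n$. This follows directly from the sunflower theorem (Jeffs 2019, Theorem 1.11 with $k=1$), which states the following. Suppose that more than $d$ open convex subsets of $\mathbb R^d$ have a common point, and that every point in two of them is in all. Then every convex set meeting each of them meets their intersection.

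Take the axioms $A_i^0\sqcap A_i^1\sqsubseteq C$, $C\sqsubseteq A_i^0$ and $C\sqsubseteq A_i^1$ for $1\le i\le k$, together with $C\sqcap S\sqsubseteq\bot$. Assert $C(o)$ and, for each $w\in\{0,1\}^k$, assert $S(a_w)$ and all $A_i^{w_i}(a_w)$. This KB is satisfiable. In a robust model, the $2^k$ sets $\bigcap_i\operatorname{int}E(A_i^{w_i})$ intersect pairwise in $\operatorname{int}E(C)\neq\emptyset$. The region $E(S)$ meets each of them and avoids $E(C)$. Hence $d\ge2^k$, while $n=2k+2$.

## 5 Properties of Selected Languages

Theorem 1 assumes forwardness, and it tests rewritability on $\mathcal T$ rather than on $\mathcal T\cup\mathcal D$. Neither feature can be removed.

**Theorem 4.** *There are satisfiable KBs $\mathcal T\cup\mathcal D\cup\mathcal A$ without a robust model such that, respectively,*

1. *$\mathcal T$ is in $\mathcal{ELHI}$ and every concept name is bounded for $\mathcal T$;*
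2. *$\mathcal T$ is in $\mathcal{EL}$, and $\bot$ and every concept name are bounded for $\mathcal T\cup\mathcal D$.*

Table 1 summarizes when all satisfiable KBs of a given family have robust models.

| Fixed part of the KB | Condition | Necessary | Sufficient |
|---|---|:-:|:-:|
| $\mathcal T$ in $\mathcal{ELH}$ | all names bounded for $\mathcal T$ | ✓ | ✓ |
| $\mathcal T$ in forward $\mathcal{ELHI}$ | all names bounded for $\mathcal T$ | ✓ | ✓ |
| $\mathcal T$ in $\mathcal{ELHI}$ | all names bounded for $\mathcal T$ | ✓ | ✗ |
| $\mathcal T\cup\mathcal D$ in $\mathcal{EL}_\bot$ or $\mathcal{ELHI}_\bot$ | $\bot$ bounded for $\mathcal T\cup\mathcal D$ | ✓ | ✗ |

*Table 1: Necessity in the last row is Lemma 1 with $B=\bot$. The other entries follow from Theorems 1 and 4.*

## 6 Conclusion and Perspectives

For forward TBoxes, completeness and strong ABox-faithfulness of convex models are compatible with a margin on the facts exactly when all atomic queries are FO-rewritable. This bears on the search for a practical sound and complete method, which Bourgaux et al. (2024) call for. If such a method produces convex models and covers $\mathcal{EL}_\bot$, then on some KBs it must place facts exactly on region boundaries.

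We have not characterized robust completeness for non-forward TBoxes or for a fixed set of disjointness axioms. By Theorem 4, FO-rewritability is not the answer in either case. We also leave open whether the existence of a robust model for a single given KB is decidable.

## A Proofs for Section 4

### A.1 Margins Bound Justifications

Let $\mathcal O=\mathcal T\cup\mathcal D$ be satisfiable. The ABox $\mathcal H_{\mathcal O}$ has an individual $c_t$ for each set $t=\mathrm{tp}_{\mathcal I}(e)$ realized in a model $\mathcal I$ of $\mathcal O$. It contains $A(c_t)$ for every concept name $A\in t$. It contains $r(c_t,c_{t'})$ whenever some model of $\mathcal O$ has an $r$-edge from an element realizing $t$ to one realizing $t'$.

This is the usual template of types (cf. Bienvenu et al. 2014). It has at most $2^n$ individuals. Read as an interpretation, it is a model of $\mathcal O$, since each normalized axiom concerns one element or one edge. Every model $\mathcal I$ of $\mathcal O\cup\mathcal A$ gives a homomorphism from $\mathcal A$ to $\mathcal H_{\mathcal O}$, which sends $a$ to $c_t$ for $t=\mathrm{tp}_{\mathcal I}(a^{\mathcal I})$.

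The next lemma averages maps that each preserve all but one assertion. It is inspired by the use of near-unanimity operations and critical obstructions in constraint satisfaction (see Larose, Loten, and Tardif 2007).

**Lemma 1.** *Let $B\in\mathsf{N_C}\cup\{\bot\}$. Let $E$ be a convex model of $\mathcal O\cup\mathcal H_{\mathcal O}$ with margin $\varepsilon$ and diameter $\delta$, such that $E(c_t)\notin E(B)$ whenever $B\notin t$. Then every justification $\mathcal M$ of an assertion $B(a)$ for $\mathcal O$ satisfies*
$$|\mathcal M|\le 2^n\max\{1,\delta/\varepsilon\}.$$

*Proof.* By minimality, for each $\alpha\in\mathcal M$ there is a model of $\mathcal O\cup(\mathcal M\setminus\{\alpha\})$ that falsifies $B(a)$. It gives a map $h_\alpha$, defined on $a$ and all individuals of $\mathcal M$, that sends every assertion of $\mathcal M\setminus\{\alpha\}$ into $\mathcal H_{\mathcal O}$.

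Suppose that the bound fails. By the pigeonhole principle, there are $J\subseteq\mathcal M$ with $|J|>\max\{1,\delta/\varepsilon\}$ and a set $t$ with $B\notin t$ such that $h_\alpha(a)=c_t$ for all $\alpha\in J$. For each individual $b$, put
$$z_b=\frac1{|J|}\sum_{\alpha\in J}E(h_\alpha(b)).$$

We claim that the placement $b\mapsto z_b$ satisfies every $\beta\in\mathcal M$. Let $z'_b$ be the corresponding average over the nonempty set $J\setminus\{\beta\}$, and let $e_b=z_b-z'_b$. If $\beta\notin J$, then $e_b=0$. Otherwise $e_b=(E(h_\beta(b))-z'_b)/|J|$. In both cases $\|e_b\|\le\delta/|J|<\varepsilon$.

If $\beta=r(b,b')$, the margin gives
$$(E(h_\alpha(b))+e_b)\oplus(E(h_\alpha(b'))+e_{b'})\in E(r)\qquad\text{for all }\alpha\in J\setminus\{\beta\}.$$
The average of these points is $z_b\oplus z_{b'}$, which therefore lies in $E(r)$. The same argument applies to concept assertions.

The regions of $E$ with this placement thus form a model of $\mathcal O\cup\mathcal M$. Hence $E(c_t)=z_a\in E(B)$, a contradiction. ∎

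### A.2 Approximating Entailment From Above

For $X\subseteq\mathsf{N}_{\mathsf C}^\top$, let $\mathrm{cl}(X)$ be the set of all $B\in\mathsf{N}_{\mathsf C}^\top$ that subsume the conjunction of $X$ under $\mathcal T$. A *type* is a set $X$ with $\mathrm{cl}(X)=X$. Types are closed under intersection. A type is *consistent* if it is contained in $\mathrm{tp}_{\mathcal I}(e)$ for some element $e$ of a model $\mathcal I$ of $\mathcal T\cup\mathcal D$.

Write $\sigma(a,b)\in\mathcal A^*$ if $\rho(a,b)\in\mathcal A$ for some $\rho\sqsubseteq^*\sigma$. Define $t_0(a)=\mathsf{N}_{\mathsf C}^\top$ and
$$t_{j+1}(a)=\mathrm{cl}\Big(\{A\mid A(a)\in\mathcal A\}\cup\{B\mid \exists\sigma.A\sqsubseteq B\in\mathcal T,\ \sigma(a,b)\in\mathcal A^*,\ A\in t_j(b)\}\Big).\tag{1}$$
This is a variant of the downward iteration that describes finite failure in logic programming (Apt and van Emden 1982). By monotonicity, the sets decrease with $j$. They are therefore all stable from step $\ell=nm$ on. We call $\mathcal T\cup\mathcal A$ *tight* if it entails $B(a)$ for all $a$ and all $B\in t_\ell(a)$.

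**Lemma 2.** *Under either hypothesis (i) or (ii) of Theorem 2, $\mathcal T\cup\mathcal A$ is tight.*

*Proof.* Under (ii), apply (1) with $j=\ell$ and use induction on the length of the longest directed path from $a$.

Under (i), equation (1) with $j=\ell$ shows that it suffices to prove the following claim. If $A$ is bounded and $A\in t_\ell(a)$, then $\mathcal T\cup\mathcal A\models A(a)$.

Let $j$ exceed the size of every justification of $A$. Unravel $\mathcal A$ from $a$ to depth $j$. The nodes are the walks $a_0\rho_1a_1\cdots\rho_ia_i$ with $a_0=a$, $i\le j$ and all $\rho_p(a_{p-1},a_p)\in\mathcal A$. Each node carries the concept assertions of its last individual, and has a $\rho$-edge to each of its extensions by a $\rho$-step. In addition, assert all concept names at the nodes of depth $j$.

By induction on $i$, this tree and $\mathcal T$ entail all of $t_i(b)$ at every node of depth $j-i$ that ends in $b$. Since $A\in t_\ell(a)\subseteq t_j(a)$, they entail $A$ at the root.

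Take a justification $\mathcal M$ of this entailment inside the tree. Every assertion of $\mathcal M$ is connected to the root within $\mathcal M$. Indeed, other components are satisfiable because $\mathcal T$ has no $\bot$, so closure under disjoint unions allows us to drop them. Since $|\mathcal M|<j$, no node of depth $j$ occurs in $\mathcal M$. Sending each walk to its last individual is therefore a homomorphism from $\mathcal M$ to $\mathcal A$. This proves the claim. ∎

### A.3 The Open Polyhedral Model

The concept regions below use one half-space per type, adapting an idea of Cruz et al. (2019). The role regions compare coordinates of the two arguments, as do those of Pavlović, Sallinger, and Schockaert (2025). To make all the comparisons strict, we encode the steps of (1) as orders of magnitude.

**Lemma 3.** *Let $\mathcal K$ be satisfiable, $\mathcal T$ forward and $\mathcal T\cup\mathcal A$ tight. Then $\mathcal K$ has an open polyhedral model of dimension $N\le\min\{2^n,m(n+1)+|\mathcal T|\}$ that satisfies only entailed concept assertions. In the maximum norm, it has margin $1/(4N+4)$ and diameter at most $(4N)^{\ell+1}+1$.*

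*Proof.* For each axiom $A\sqsubseteq\exists\rho.B$ of $\mathcal T$, let
$$u(\rho,B)=\mathrm{cl}\big(\{B\}\cup\{B'\mid\exists\sigma^-.\top\sqsubseteq B'\in\mathcal T,\ \rho\sqsubseteq^*\sigma\}\big).$$
In every model of $\mathcal T$, a $\rho$-successor that satisfies $B$ satisfies all of $u(\rho,B)$.

Let $W$ consist of these types and all the types $t_j(a)$, consistent or not. Then $N=|W|$ obeys the stated bound. We work in $\mathbb R^W$. Add a formal index $*$, which stands for the consistent type $\mathrm{cl}(\emptyset)$, and put
$$W_*=W\cup\{*\},\qquad x_*=-\sum_{w\in W\text{ consistent}}x_w .$$

**Concept regions.** Let $\tau(x)$ be the intersection of all $w\in W_*$ with $x_w\ge0$. The values $x_w$ at the consistent indices of $W_*$ sum to zero, so one of them is nonnegative. Hence $\tau(x)$ is always a consistent type. Define
$$E(A)=\{x\mid A\in\tau(x)\}=\{x\mid x_w<0\text{ for all }w\in W_*\text{ with }A\notin w\}.$$
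These regions satisfy $\mathcal D$ and all axioms $A_1\sqcap A_2\sqsubseteq B$ of $\mathcal T$.

**Role regions.** Put
$$g_A(y)=\frac1{2N}\sum_{w\in W,\ A\notin w}y_w .$$
Let $G_\sigma$ be the set of pairs $(x,y)$ such that
$$x_w<g_A(y)\quad\text{for all }\exists\sigma.A\sqsubseteq B\in\mathcal T\text{ and all }w\in W_*\text{ with }B\notin w.\tag{2}$$
Define
$$E(\rho)=\{x\oplus y\mid (x,y)\in G_\sigma\text{ and }(y,x)\in G_{\sigma^-}\text{ whenever }\rho\sqsubseteq^*\sigma\}.$$
This definition is compatible with inverses and satisfies the role inclusions. If $y\in E(A)$, then $g_A(y)\le0$. So (2) ensures that every axiom $\exists\sigma.A\sqsubseteq B$ holds.

**Axioms $A\sqsubseteq\exists\rho.B$.** Let $x\in E(A)$ and $u=u(\rho,B)$. Since $\tau(x)$ is consistent and contains $A$, the type $u$ is consistent. Define $y$ by $y_u=L$ and $y_w=-\eta$ for $w\in W\setminus\{u\}$. We first choose $\eta>0$ small and then $L>N\eta$ large. Then $y_*<0$, so $\tau(y)=u$ and $y\in E(B)$.

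Let $\rho\sqsubseteq^*\sigma$. To show $(x,y)\in G_\sigma$, take $\exists\sigma.A'\sqsubseteq B'\in\mathcal T$ and $w\in W_*$ with $B'\notin w$.

- If $A'\in u$, then $\mathcal T\models A\sqsubseteq B'$. Thus $B'\in\tau(x)$ and $x_w<0$. For small $\eta$ we get $g_{A'}(y)\ge-\eta/2>x_w$.
- If $A'\notin u$, then $g_{A'}(y)\ge(L-N\eta)/(2N)>x_w$ for large $L$.

To show $(y,x)\in G_{\sigma^-}$, take $\exists\sigma^-.A'\sqsubseteq B'\in\mathcal T$. Forwardness gives $A'=\top$, so $g_{A'}(x)=0$ and $B'\in u=\tau(y)$. Hence $y_w<0$ whenever $B'\notin w$, as required. We conclude that $x\oplus y\in E(\rho)$.

**Individuals.** Let $\lambda=4N$. For $w\in W$, define
$$E(a)_w=\begin{cases}\lambda^{\ell+1-j}&\text{if $j$ is least with }t_j(a)=w,\\-1&\text{if there is no such }j.\end{cases}$$
By tightness and satisfiability, $t_\ell(a)$ is consistent. Its coordinate is at least $\lambda$, so $E(a)_*\le N-\lambda\le-1$. It follows that $\tau(E(a))=t_\ell(a)$. Thus $E$ satisfies the concept assertions of $\mathcal A$ and, by tightness, only entailed ones.

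For the role assertions, it suffices to check (2) for $(E(a),E(b))$ whenever $\sigma(a,b)\in\mathcal A^*$. Take $\exists\sigma.A\sqsubseteq B\in\mathcal T$ and $w\in W_*$ with $B\notin w$. We always have $g_A(E(b))\ge-1/2$, which settles the case $E(a)_w\le-1$.

Otherwise $w=t_j(a)$ and $E(a)_w=\lambda^{\ell+1-j}$, where $j\ge1$ because $B\notin w$. By (1), $A\notin t_{j-1}(b)$. The coordinate of $E(b)$ at $t_{j-1}(b)$ is at least $\lambda^{\ell+2-j}$. Therefore
$$g_A(E(b))\ge\frac{\lambda^{\ell+2-j}-N}{2N}=2E(a)_w-\frac12\ge E(a)_w+\frac12 .$$

Every inequality required by an assertion thus holds with slack at least $1/2$. The absolute values of its coefficients sum to at most $N+1$, which gives the margin. All coordinates of individuals lie in $[-1,\lambda^{\ell+1}]$, which gives the diameter. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Lemmas 2 and 3 give a model $E$ that is faithful on concept assertions. We remove the non-entailed role assertions with three more coordinates.

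Choose distinct rational unit vectors $v_a\in\mathbb R^2$, and $\gamma>0$ with $\langle v_a,v_b\rangle<1-\gamma$ for all $a\ne b$. On $\mathbb R^2\times\mathbb R$, put $F(a)=(v_a,0)$ and $F(A)=\mathbb R^3$. Let $F(\rho)$ consist of the points $(x,\xi)\oplus(y,\zeta)$ such that
$$\langle v_a,x\rangle+\langle v_b,y\rangle<2-\gamma+\xi+\zeta\quad\text{for all }a,b\text{ with }\mathcal K\not\models\rho(a,b).$$
This is compatible with inverses, and $F\models\rho(a,b)$ iff $\mathcal K\models\rho(a,b)$. If $\rho\sqsubseteq\sigma\in\mathcal T$, every inequality for $\sigma$ is also one for $\rho$. Every point has a $\rho$-successor, obtained by taking $\zeta$ large. So $F$ is a model of $\mathcal T\cup\mathcal A$.

The product $E\times F$ is then a model of $\mathcal T\cup\mathcal A$, and it satisfies $\mathcal D$ because $E$ does. It is open polyhedral and strongly ABox-faithful, and has dimension $N+3$.

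Now let $\mathcal T$ be in $\mathcal{ELH}$. For each $r$ and each $B\in\mathsf{N}_{\mathsf C}^\top$, add the axiom $\exists r.B\sqsubseteq X_{r,B}$ with a new name $X_{r,B}$. For each normalized $\mathcal{ELH}_\bot$ axiom over the original names that $\mathcal K$ does not entail, add assertions on new individuals as follows, omitting assertions of $\top$.

| Axiom | Added assertions | Target |
|---|---|---|
| $A_1\sqcap A_2\sqsubseteq B$ | $A_1(c),A_2(c)$ | $B(c)$ |
| $\exists r.A\sqsubseteq B$ | $r(c,c'),A(c')$ | $B(c)$ |
| $A\sqsubseteq\exists r.B$ | $A(c)$ | $X_{r,B}(c)$ |
| $r\sqsubseteq s$ | $r(c,c')$ | $s(c,c')$ |

No target is needed when $B=\bot$. The extended KB is satisfiable and entails no target. To see this, take the disjoint union of a model of $\mathcal K$ and one countermodel per axiom, and interpret $X_{r,B}$ as $\exists r.B$.

The new names never occur on the left of an axiom, and no cycle has been added. So hypothesis (i) or (ii) is preserved. By the first part, the extended KB has an open polyhedral, strongly ABox-faithful model. This model falsifies every target, and hence every non-entailed axiom.

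Finally, entailment in $\mathcal{ELH}_\bot$ is decidable in polynomial time (Baader, Brandt, and Lutz 2005). The construction uses polynomially many coordinates and inequalities, and all its numbers can be chosen with polynomially many bits. ∎

*Proof of Theorem 1.* Theorem 2 gives (a)⇒(d), and (d) implies (b) and (c). The rest of the proof does not use forwardness.

Assume (b), and take a robust, strongly ABox-faithful model of $\mathcal T\cup\mathcal H_{\mathcal T}$. Since $\mathcal H_{\mathcal T}$ is itself a model of $\mathcal T$, the assertion $B(c_t)$ is not entailed when $B\notin t$. So Lemma 1 applies to every concept name $B$, which gives (a).

Assume (c), and fix a concept name $B$. With a new name $U$, let
$$\mathcal K_{\mathcal T,B}=\mathcal T\cup\{B\sqcap U\sqsubseteq\bot\}\cup\mathcal H_{\mathcal T}\cup\{U(c_t)\mid B\notin t\}.$$
Its ABox, read as an interpretation, is a model of it. So it has a robust model, which satisfies the hypothesis of Lemma 1 with $\mathcal O=\mathcal T$. Hence $B$ is bounded. ∎

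### A.5 Proof of Theorem 3

*Part 1.* Let $\mathcal O=\mathcal T\cup\mathcal D$, and apply Lemmas 2 and 3 to $\mathcal O\cup\mathcal H_{\mathcal O}$. Here $N\le2^n$ and $\ell\le n2^n$, so the ratio of diameter to margin is $2^{O(n^22^n)}$. Map $\mathcal A$ homomorphically to $\mathcal H_{\mathcal O}$ and give each individual the vector of its image. This preserves the margin and does not increase the diameter.

*Part 2.* Let $\mathcal T_k$ consist of the following axioms, for $\rho\in\{r,s\}$, $1\le i\le k$ and $1\le j<i$:
$$L_i\sqsubseteq P_i,\qquad \exists\rho.P_i\sqsubseteq Q_i,\qquad L_j\sqcap Q_i\sqsubseteq P_i,\qquad L_i\sqcap Q_i\sqsubseteq Z,\tag{3}$$
$$Z\sqsubseteq P_i,\qquad Z\sqsubseteq A,\tag{4}$$
$$\exists\rho.A\sqsubseteq A_\rho,\qquad A_r\sqcap A_s\sqsubseteq A',\qquad L_i\sqcap A'\sqsubseteq A.\tag{5}$$
It has $3k+5$ concept names. Say that $b$ has *label* $i$ if $L_i(b)$ is asserted. Labels are never derived.

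A *repeat* is a word $iwi$ in which all letters of the possibly empty word $w$ are smaller than $i$. If a directed path carries labels that spell a repeat, then (3) derives $Z$ at its first individual.

Every word of length $2^k$ over $\{1,\dots,k\}$ has a repeat as a factor. This is clear for $k=1$. For larger $k$, either the letter $k$ occurs twice and two successive occurrences delimit a repeat, or some factor of length $2^{k-1}$ avoids $k$ and induction applies. In contrast, the ruler word defined by $\omega_1=1$ and $\omega_k=\omega_{k-1}\,k\,\omega_{k-1}$ has length $2^k-1$ and contains no repeat.

**Every name is bounded.** The TBox is a Datalog program, so every entailed assertion has a finite derivation tree. Call $A$, $Z$ and the $P_i$ the *main* names. Follow a branch from the root. Each use of an existential axiom is a *move* to a successor, where a main name is then required. If the branch moves on from that successor, the successor has a label, because every axiom that derives a main name from $Q_i$ or $A'$ requires one.

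A branch with more than $2^k$ moves therefore visits a path of $2^k$ labelled individuals in its first $2^k$ moves. Their labels contain a repeat. At the start of this repeat, (3) and (4) derive every main name in fewer than $2^k$ moves. Substitute this derivation at the first such place on each long branch.

Now every branch has at most $2^{k+1}$ moves. After removing repeated assertions along branches, the tree has depth bounded in terms of $k$. Its branching is at most two, so it uses a bounded number of assertions.

**A large justification.** Take the complete binary tree of depth $h=2^k-1$, in which each inner node has one $r$-child and one $s$-child. Label the $h$ inner levels with the letters of $\omega_k$, and assert $A$ at the leaves.

No path spells a repeat, so $Z$ is never derived. By (5), an inner node then gets $A$ exactly when both its children do. Thus $A$ is entailed at the root, and every justification inside the tree contains all $2^h$ leaf assertions.

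The KB $\mathcal K_{\mathcal T_k,A}$ from the proof of Theorem 1 has $n=3k+6$ concept names. For any of its models with margin $\varepsilon$ and diameter $\delta$, Lemma 1 gives
$$2^{2^k-1}\le2^{3k+5}\max\{1,\delta/\varepsilon\}.$$
For $k\ge5$ we have $2^k>n$, so $\delta/\varepsilon\ge2^{2^k-n}$. ∎

## B Results in Table 1

We prove the two parts of Theorem 4. In both, we identify individuals with their vectors.

### B.1 TBoxes That Are Not Forward

Let $\mathcal D=\{A\sqcap U\sqsubseteq\bot\}$ and
$$\mathcal T=\{A\sqsubseteq\exists p.\top,\ \ p\sqsubseteq r,\ \ p\sqsubseteq s,\ \ \exists s^-.X\sqsubseteq Y,\ \ \exists r.Y\sqsubseteq A\},$$
$$\mathcal A=\{A(a),X(a),X(u),U(u),r(u,v),s(w,v)\}.$$

**Boundedness.** Given any ABox, apply the role inclusions, then the fourth axiom, then the fifth. Next give each element of $A$ a new successor for $p$, $r$ and $s$, which belongs to $Y$ iff that element belongs to $X$. The result is a model of $\mathcal T$. Each of its concept assertions on the original individuals follows from at most three assertions of the ABox. So all names are bounded. For $\mathcal A$, this model does not satisfy $A(u)$, so the KB is satisfiable.

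**Absence of a robust model.** Suppose that $E$ has margin $2\varepsilon$. Choose $\eta>0$ so that $u'=u+\eta(u-a)$ is within $\varepsilon$ of $u$, and let $S$ be the segment $[a,u']$. Then $u'\oplus v\in E(r)$, and the $\varepsilon$-ball around each point of $S$ lies in $E(X)$. Fix $\mu\in(0,1)$ with $\mu\|w-x\|\le\varepsilon$ for all $x\in S$.

Let $x\in S\cap E(A)$. Choose $y$ with $x\oplus y\in E(p)\subseteq E(r)\cap E(s)$, and put $y'=(1-\mu)y+\mu v$. By convexity,
$$((1-\mu)x+\mu w)\oplus y'\in E(s),\qquad((1-\mu)x+\mu u')\oplus y'\in E(r).$$
Since $(1-\mu)x+\mu w\in E(X)$, the first membership gives $y'\in E(Y)$. The second then gives $(1-\mu)x+\mu u'\in E(A)$.

Iterating from $x=a$ yields points of $S\cap E(A)$ that converge to $u'$. By convexity, $u\in E(A)$, which contradicts $\mathcal D$. ∎

### B.2 Rewritability That Depends on Disjointness

For $\rho\in\{r,s\}$, let $\bar\rho$ be the other role name. Let $\mathcal T$ contain, for both values of $\rho$,
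$$\exists\rho.A\sqsubseteq P_\rho,\qquad P_\rho\sqsubseteq Q_\rho,\qquad\exists\rho.\top\sqsubseteq R_\rho,\qquad R_\rho\sqcap Q_{\bar\rho}\sqsubseteq C,$$
together with
$$Q_r\sqcap Q_s\sqsubseteq C,\qquad C\sqsubseteq A_1,\qquad C\sqsubseteq A_2,\qquad A_1\sqcap A_2\sqsubseteq A.$$
Let $\mathcal D$ consist of the two axioms $P_\rho\sqcap R_{\bar\rho}\sqsubseteq\bot$. For both $\rho$ and all $i,j\in\{1,2\}$, let $\mathcal A$ contain
$$\rho(v_\rho,v_r),\qquad\rho(v_\rho,v_s),\qquad Q_{\bar\rho}(v_\rho),\qquad\rho(u_i,u_j),\qquad A_i(u_i).$$

**Boundedness.** Given any ABox, first saturate it under all axioms of $\mathcal T$ except $\exists\rho.A\sqsubseteq P_\rho$. In a second phase, apply $\exists\rho.A\sqsubseteq P_\rho$ and then $P_\rho\sqsubseteq Q_\rho$ once everywhere. Each resulting assertion follows from boundedly many original ones. So if $\mathcal D$ is violated, the ABox has an inconsistent subset of bounded size.

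Otherwise, we claim that the result is a model. The only axioms that could fail are those with some $Q_\rho$ on the left, at an individual $b$ that received $Q_\rho$ in the second phase. Such a $b$ satisfies $P_\rho$ and $R_\rho$, and hence not $R_{\bar\rho}$. So $R_{\bar\rho}\sqcap Q_\rho\sqsubseteq C$ holds at $b$, and $b$ has no $\bar\rho$-successor. If $Q_{\bar\rho}(b)$ holds, it therefore held in the first phase, and $C(b)$ was already derived from $R_\rho\sqcap Q_{\bar\rho}\sqsubseteq C$. This proves the claim.

Hence $\bot$ and all concept names are bounded for $\mathcal T\cup\mathcal D$. On $\mathcal A$, the procedure derives $A$ only at $v_r$ and $v_s$, and $P_\rho$ only at $v_\rho$. So the KB is satisfiable.

**Absence of a robust model.** For nonnegative weights with positive sum, write $[\sum_i\mu_ix_i]$ for $\sum_i\mu_ix_i/\sum_i\mu_i$. Suppose that $E$ is robust. Then there is $\eta>0$ with $[v_{\bar\rho}+\eta u_i]\in E(Q_\rho)$ for all $\rho$ and $i$. For $\kappa\ge0$, put
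$$z_\kappa=[v_r+v_s+\kappa u_1+\kappa u_2].$$
We have $z_0\in E(A)$. We show that $z_\kappa\in E(A)$ implies $z_{\kappa+\eta}\in E(A)$.

Combine the two $\rho$-edges leaving $v_\rho$, each with weight $1$, and the two leaving $u_i$, each with weight $\kappa$. This gives $[v_\rho+\kappa u_i]\oplus z_\kappa\in E(\rho)$, so $[v_\rho+\kappa u_i]\in E(Q_\rho)$. By convexity, the point
$$y_i=[v_r+v_s+(\kappa+\eta)u_i]$$
lies in $E(Q_\rho)$ for both $\rho$. Hence $y_i\in E(C)\subseteq E(A_1)\cap E(A_2)$.

The point $z_{\kappa+\eta}$ is a convex combination of $y_2$ and $u_1$, so it lies in $E(A_1)$. It is also a convex combination of $y_1$ and $u_2$, so it lies in $E(A_2)$. Thus $z_{\kappa+\eta}\in E(A)$.

It follows that $E(A)$ contains points arbitrarily close to $\bar u=(u_1+u_2)/2$. By robustness and convexity, $u_1\oplus\bar u$ is an interior point of $E(r)$. So $u_1$ has an $r$-successor in $E(A)$, which gives $u_1\in E(P_r)$. Since also $u_1\in E(R_s)$, this contradicts $\mathcal D$. ∎
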